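# Designed Matrices for Uniform Sparse Recovery from Nonlinear Observations: Gains and Limits for Least-Squares Hard Thresholding

Claude

*Autonomous unpublished manuscript*

**Abstract.** With a Gaussian matrix, least-squares iterative hard thresholding (IHT) recovers all unit $k$-sparse vectors in $\mathbb R^n$ from $m$ 1-bit observations to error $O(R)$, where $R=\sqrt{k\log(en/k)/m}$ (Abdalla, Balan and Chen, 2026). We determine how much a different matrix can improve this rate. Let $\ell=\log m/\log k$, and suppose that $k\ge\log^C(mn)$, $m\ge k^C$ and $n\ge k\log m$ for a large absolute constant $C$. Then the smallest uniform error in direction, over all matrices with the restricted isometry property, is of order exactly $R\ell^{-1/4}$. Gaussian matrices therefore lose an unbounded factor when $m$ is superpolynomial in $k$. The upper bound comes from a two-stage ensemble that does not depend on the link. It gives the same rate for each deterministic piecewise Lipschitz link with bounded, separated jumps and positive Gaussian correlation, and the rate $R\ell^{-1/2}$ when there are no jumps. The lower bound rests on a cumulant estimate for high-degree Hermite ridge sums and assumes no randomness of the matrix.

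## 1 Introduction

We study the estimation of a unit $k$-sparse vector $x\in\mathbb R^n$ from
$$y_i=f(a_i^Tx),\qquad i=1,\dots,m,$$
where the $a_i$ are the rows of a known matrix $A$ and $f$ is a possibly unknown link. A standard method ignores $f$ and runs projected gradient descent (PGD) on the $\ell_2$ loss. For Gaussian $A$ and a fixed signal, this method and the related generalized Lasso achieve error of order
$$R:=\sqrt{\frac{k\log(en/k)}{m}}$$
(Plan and Vershynin, 2016; Oymak and Soltanolkotabi, 2017).

Genzel and Stollenwerk (2023) obtained guarantees for all signals at once, with a slower general rate for discontinuous links. Abdalla, Balan and Chen (2026) reduced this loss to logarithmic factors for piecewise Lipschitz links. Their Theorem 4.6 removes it entirely for $f=\operatorname{sign}$.

That theorem is sharp for Gaussian matrices (Remark 4.2). However, a uniform guarantee is a property of a single matrix, and that matrix can be designed. Can the same algorithm do better with another matrix, and by how much?

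The answer is governed by
$$\ell:=\frac{\log m}{\log k}.$$
To summarize it, assume $k\ge\log^C(mn)$, $m\ge k^C$ and $n\ge k\log m$.

- **A better ensemble** (Theorem 3.1). One distribution of matrices gives uniform error $O(R\ell^{-1/4})$, up to a rescaling of the signal, for each deterministic link of uniformly bounded local variation. For Lipschitz links the error is $O(R\ell^{-1/2})$.
- **A matching lower bound** (Theorem 4.2). For the sign link, every matrix with the restricted isometry property (RIP) has error $\Omega(R\ell^{-1/4})$ in direction. For the $\ell_2$ error, the same bound needs only a normalization of the step size.

For example, let $m=\sqrt n$ and let $k$ be a large fixed power of $\log n$. The best matrix then improves on the Gaussian error in direction by a factor of order $(\log n/\log\log n)^{1/4}$. The two bounds also separate the sign link from every positively correlated Lipschitz link, although their Gaussian guarantees have the same order.

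The construction cancels the sampling error on polynomials of degree up to about $\ell$. The lower bound shows that no matrix can cancel much more. Its main difficulty is to retain both $\sqrt{\log(en/k)}$ and the exact power of $\ell$. This requires Gaussian-type tails for sums over arbitrary rows, with constants independent of the growing degree.

Section 2 fixes notation. Sections 3 and 4 give the upper and lower bounds, and Section 5 discusses related work and limitations. The longer proofs are in Appendices A–D.

## 2 PGD and Error Criteria

Let $\Sigma_k$ be the set of $k$-sparse vectors in $\mathbb R^n$, and let $\Sigma_k^*$ be its unit vectors. Write $\|\cdot\|$ for the Euclidean norm of a vector or tensor and $\|\cdot\|_2$ for the $L^2$ norm of a function. Put $\|v\|_{(k)}=\sup_{q\in\Sigma_k^*}q^Tv$. Separating the $k$ largest entries of $v$ gives
$$q^Tv\le\|v\|_{(k)}\big(\|q\|+\|q\|_1/\sqrt k\big)\qquad\text{for all }q,v.\tag{1}$$
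Constants in $\lesssim,\gtrsim,\asymp$ are absolute, and $\operatorname{sign}(0)=1$.

For a tuning parameter $\mu>0$, let
$$M=\frac{A^TA}{m},\qquad b(x)=\frac{A^Tf(Ax)}{\mu m}.$$
The algorithm is iteration (30) of Abdalla et al. (2026) with the sparse cone:
$$x_{t+1}=P_k\big(x_t-Mx_t+b(x)\big),\qquad x_0\in\Sigma_k.\tag{PGD}$$
Here $P_k$ keeps the $k$ entries of largest magnitude, with ties broken arbitrarily. For the sign link, any other constant step size can be absorbed into $A$ and $\mu$.

The *$\ell_2$ error* of a trajectory is $\limsup_t\|x_t-x\|$. Its *error in direction* is $\limsup_t\|x_t/\|x_t\|-x\|$, with $0/0=0$. Uniform errors are suprema over $x\in\Sigma_k^*$ and over trajectories. By RIP we mean
$$\tfrac12\le u^TMu\le\tfrac32\qquad\text{for all }u\in\Sigma_{2k}^*.\tag{2}$$

**Lemma 2.1.** *Let $u=P_k(w)$.*

*(a) If $x\in\Sigma_k$, then $\|u-x\|\le2\|w-x\|_{(2k)}$.*

*(b) If $x\in\Sigma_{\lfloor k/2\rfloor}$, then $\|w-x\|_{(k)}\le3\|u-x\|$.*

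*Proof.* The inequality $\|u-w\|\le\|x-w\|$ gives $\|u-x\|^2\le2\langle w-x,u-x\rangle$, which proves (a). In (b), at least $k/2$ retained coordinates lie outside the support of $x$. Every discarded entry is therefore at most $\sqrt{2/k}\,\|u-x\|$ in magnitude, so $\|w-u\|_{(k)}\le\sqrt2\|u-x\|$. □

## 3 A Designed Ensemble

### 3.1 Assumptions and Construction

**Assumption 3.1.** The link $f$ is deterministic, $|f(0)|\le V$, and $f$ has total variation at most $V$ on every interval of length one.

This covers every deterministic link satisfying Assumption 4.2 of Abdalla et al. (2026), including the sign and modulo links.

Fix $N\ge\max\{8,k\log(en/k)\}$ and $\Phi\in\mathbb R^{N\times n}$ such that
$$|q^T(\Phi^T\Phi-I)u|\le\tfrac18\qquad\text{for all }u,q\in\Sigma_{2k}^*.\tag{3}$$
One choice is $\Phi=I_n$. If $k\ge C\log(en)$, another is a typical normalized Gaussian matrix with $N=k^2$. The left side of (3) is then $O(\sqrt{\log(en)/k})$ (Foucart and Rauhut, 2013, Chapter 9).

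Put $\ell_N=\log m/\log N$, $d=\lfloor\ell_N/16\rfloor$, $m_1=\lceil m/d\rceil$ and $m_0=m-m_1$. Let $\zeta$ be uniform on $\sqrt N\,\mathbb S^{N-1}$. Let $H=(H_1,\dots,H_D)$ be an orthonormal basis of the mean-zero polynomials of degree at most $d$ on this sphere. Rotation invariance gives $\|H(\zeta)\|^2=D$.

1. Draw $\zeta_1,\dots,\zeta_{m_0}$ independently and uniformly, and set $\beta=-m_1^{-1}\sum_{i\le m_0}H(\zeta_i)$.
2. Draw the other $m_1$ points independently with density $1+\langle\beta,H\rangle$. If $\sqrt D\|\beta\|>1$, use the uniform density instead.

The rows of $A$ are $a_i=\Phi^T\zeta_i$.

### 3.2 Uniform Recovery Guarantee

Let
$$\lambda_x=\frac{\mathbb E[f(\zeta^T\Phi x)\,\zeta^T\Phi x]}{\|\Phi x\|^2}.$$
When $\Phi=I_n$, this number does not depend on $x\in\Sigma_k^*$.

**Theorem 3.1** (Uniform recovery with a designed matrix)**.** *Suppose that Assumption 3.1 holds and $m\ge N^C$. With probability at least $0.9$, the matrix above satisfies (2), and for all $x\in\Sigma_k^*$, $x_0\in\Sigma_k$, $\mu>0$ and $t\ge0$,*
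$$\Big\|x_t-\frac{\lambda_x}{\mu}x\Big\|\le2^{-t}\Big\|x_0-\frac{\lambda_x}{\mu}x\Big\|+\frac{CV}{\mu\,\ell_N^{\alpha}}\sqrt{\frac{k\log(en\ell_N/k)}{m}}$$
*with $\alpha=1/4$. If $f$ is also $V$-Lipschitz, this holds with $\alpha=1/2$.*

The proof is in Appendix A.

## 4 Lower Bounds under 1-Bit Measurements

In this section $f=\operatorname{sign}$ and $\Lambda=2+\log(mn)$.

**Assumption 4.1.** For a sufficiently large absolute constant $C_0$, we have $n\ge k\ge\Lambda^{C_0}$ and $m\ge k\Lambda^{C_0}$.

Taking $C_0$ large forces $\Lambda$ to be large, which we use freely.

### 4.1 General Lower Bounds

The main estimate says that back-projected signs cannot closely approximate the gradient of an ellipsoidal norm. It is proved in Appendices B and C.

**Theorem 4.1** (Back-projection error)**.** *Under Assumption 4.1, let $A\in\mathbb R^{m\times n}$ be arbitrary. Let $G$ be symmetric with $\frac12\le u^TGu\le2$ on $\Sigma_k^*$. Then*
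$$\sup_{x\in\Sigma_k^*}\Big\|A^T\operatorname{sign}(Ax)-\frac{Gx}{\sqrt{x^TGx}}\Big\|_{(k)}\gtrsim R\ell^{-1/4}.$$

**Theorem 4.2** (Lower bounds for PGD)**.** *Let $A\in\mathbb R^{m\times n}$ satisfy $\max_{u\in\Sigma_{2k}^*}u^TMu\ge\frac12$, and let $\mu>0$.*

*(i) Under Assumption 4.1, there is $x\in\Sigma_k^*$ such that no trajectory has two consecutive iterates within $cR\ell^{-1/4}$ of $x$.*

*(ii) Under Assumption 4.1 and (2), there is $x\in\Sigma_k^*$ for which every trajectory has error in direction at least $cR\ell^{-1/4}$.*

*(iii) If $k\ge\Lambda^{C_0}$ and $k\log(en/k)\le m\le n/2$, the conclusion of (i) holds with radius $cR$.*

*Proof.* The function $F(x)=\langle b(x),x\rangle=\|Ax\|_1/(\mu m)$ has subgradient $b(x)$. Hence its derivative along a smooth curve is $\langle b(x),\dot x\rangle$ almost everywhere. Let $s=\lfloor k/4\rfloor$. Any two points of $\Sigma_s^*$ are joined by a spherical arc of length at most $\pi$ supported on $2s$ coordinates. Below we may assume that $\varepsilon$ is less than a small constant.

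(i) Suppose that each $x\in\Sigma_k^*$ has two consecutive iterates within $\varepsilon$ of it. Let $\kappa=\max_{u\in\Sigma_s^*}u^TMu$. Splitting $v\in\Sigma_{2k}$ into nine $s$-sparse blocks gives $v^TMv\le9\kappa\|v\|^2$. Thus $\kappa\ge1/18$ and $\|Mv\|_{(k)}\le9\kappa\|v\|$. Lemma 2.1(b) now yields
$$\|b(x)-Mx\|_{(k)}\lesssim\kappa\varepsilon\qquad(x\in\Sigma_{2s}^*).$$

It follows that $F(x)-x^TMx=O(\kappa\varepsilon)$. Integration along the arcs also shows that $F(x)-\frac12x^TMx$ varies by $O(\kappa\varepsilon)$ on $\Sigma_s^*$. Subtracting,
$$|x^TMx/\kappa-1|\lesssim\varepsilon\qquad(x\in\Sigma_s^*).\tag{4}$$
With $s'=\lfloor s/2\rfloor$, we obtain $\|b(x)/\kappa-x\|_{(s')}\lesssim\varepsilon$ on $\Sigma_{s'}^*$. Apply Theorem 4.1 to $A/(\kappa\mu m)$ with $G=I$ and sparsity $s'$, increasing $C_0$ by one.

(ii) Suppose that each $x$ has a trajectory with error in direction less than $\varepsilon$. Fix $x\in\Sigma_{2s}^*$ and put $\lambda_t=\|x_t\|$ and $\lambda^*=F(x)/x^TMx$. For large $t$, Lemma 2.1(b) applied to $\lambda_{t+1}x$ gives
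$$\|b(x)-\lambda_tMx-(\lambda_{t+1}-\lambda_t)x\|_{(k)}\lesssim\varepsilon(\lambda_t+\lambda_{t+1}).$$
Pairing with $x$ and using (2),
$$|\lambda_{t+1}-\lambda^*|\le\tfrac12|\lambda_t-\lambda^*|+C\varepsilon(\lambda_t+\lambda_{t+1}).$$
Therefore $\limsup_t|\lambda_t-\lambda^*|\lesssim\varepsilon\lambda^*$, and
$$\|b(x)-\lambda^*Mx\|_{(k)}\lesssim\varepsilon\lambda^*.\tag{5}$$

Along the arcs, $\log(F(x)/\sqrt{x^TMx})$ has derivative $\langle b(x)-\lambda^*Mx,\dot x\rangle/F(x)=O(\varepsilon)$. So there is a single $\gamma>0$ with $\lambda^*=\gamma(1+O(\varepsilon))/\sqrt{x^TMx}$ on $\Sigma_s^*$. Substitute this into (5), and apply Theorem 4.1 to $A/(\gamma\mu m)$ with $G=M$ and sparsity $s$.

(iii) Appendix D derives this from (4). □

**Remark 4.1** (Consequence for the RAIC). Suppose that the gradient $h_x(u)=Mu-b(x)$ satisfies the uniform restricted approximate invertibility condition (RAIC)
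$$\|u-x-h_x(u)\|_{(2k)}\le\mu_1\|u-x\|+\mu_2\qquad(u\in\Sigma_k,\ x\in\Sigma_k^*)$$
with $\mu_1<1/2$. Letting $\|u\|\to\infty$ gives the normalization in Theorem 4.2. By Lemma 2.1(a), one step from $u=x$ stays within $2\mu_2$ of $x$. Under Assumption 4.1, every such matrix therefore has $\mu_2\gtrsim R\ell^{-1/4}$. ◊

**Remark 4.2** (Gaussian matrices have no gain). Inequality (5) uses only one signal. Take $x=e_1$ and Gaussian $A$. Given the first column, the other coordinates of $b(x)-\lambda^*Mx$ are independent centered Gaussians with standard deviation $\|y/\mu-\lambda^*Ax\|/m$. With high probability this is at least $c\lambda^*/\sqrt m$, and (2) holds. Gaussian order statistics then show that the error in direction is $\Omega(R)$. ◊

### 4.2 The Optimal Rate

**Corollary 4.3.** *Suppose that Assumption 4.1 holds, $m\ge k^C$ and $n\ge k\log m$. The infimum, over matrices satisfying (2), of the uniform error in direction of (PGD) is of order*
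$$\sqrt{\frac{k\log(en/k)}{m}}\left(\frac{\log k}{\log m}\right)^{1/4}.$$
*If also $n\le k^a$ and $m\ge n^C$, the same holds for the uniform $\ell_2$ error, minimized over all $(A,\mu)$ allowed in Theorem 4.2, with constants depending on $a$.*

*Proof.* The lower bounds are Theorem 4.2. For the upper bounds, note that $\ell\le n/k$ and $\lambda_x\asymp1$. Use Theorem 3.1 with $N=k^2$ for the first claim, and with $\Phi=I_n$ and $\mu=\lambda_x$ for the second. □

**Remark 4.3** (Rescaling). Theorem 4.2(iii) explains why direction is the relevant criterion when $m\le n/2$. In that range, no matrix improves the order of the $\ell_2$ error. ◊

**Remark 4.4** (A cost of discontinuity). Fix a Lipschitz link with $\mathbb E[f(g)g]>0$, where $g\sim N(0,1)$. For the Gaussian choice of $\Phi$, dominated convergence of densities gives $\lambda_x\to\mathbb E[f(g)g]$ uniformly as $k/\log(en)\to\infty$. In the range of Corollary 4.3 and for large $k$, this link admits error in direction $O_f(R\ell^{-1/2})$. The sign link requires $\Omega(R\ell^{-1/4})$. ◊

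## 5 Related Work and Limitations

**1-bit lower bounds.** Jacques et al. (2013) gave a lower bound of order $k/m$, for large $m$, that holds for arbitrary matrices and decoders. Matsumoto and Mazumdar (2024) attained it up to logarithms with a gradient tailored to the sign link. Chen, Mazumdar and Yuan (2026) proved lower bounds for approximately sparse signals. Our lower bounds concern the link-independent least-squares gradient and are not information-theoretic.

**Zonotopes and discrepancy.** The map $A^T\operatorname{sign}(Ax)$ is the gradient of the support function of a zonotope. Bourgain, Lindenstrauss and Milman (1989) used spherical harmonics to limit how well zonotopes approximate a ball. Building on Beck (1984), Bilyk and Lacey (2015) showed that designed 1-bit tessellations beat random ones in fixed dimension, with a nearly matching lower bound. These are the closest precedents for our question. Their constants depend on the dimension, so they do not identify the gain in our range.

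**Borrowed techniques.** The mean-square step in Appendix C.1 follows the harmonic approach just described. Testing against a nonlinear function of an auxiliary sum follows Halász (1981). Inequality (9) is a weighted form of the diagram estimate of Taqqu (1977). The construction is an equal-weight relative of polynomial control variates (Portier and Segers, 2019). The passage from a gradient bound to convergence is the RAIC argument used by Abdalla et al. (2026).

**Limitations.** The exponent $C_0$ is very large and has not been optimized. For $n<k\log m$, our bounds can differ by a factor of up to $\sqrt{\log(e\ell)}$. We do not claim that the Lipschitz exponent $1/2$ is optimal. We do not treat random links or $\ell_1$ projections.

## References

P. Abdalla, R. Balan, and J. Chen. Robust uniform recovery of structured signals from nonlinear observations. arXiv:2604.20075, 2026. Numbering follows the April version; the September revision is retitled and renumbered.

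J. Beck. Sums of distances between points on a sphere. *Mathematika*, 31, 1984.

D. Bilyk and M. T. Lacey. One bit sensing, discrepancy, and Stolarsky principle. arXiv:1511.08452, 2015.

J. Bourgain, J. Lindenstrauss, and V. Milman. Approximation of zonoids by zonotopes. *Acta Math.*, 162, 1989.

J. Chen, A. Mazumdar, and M. Yuan. Near-optimal lower bounds on one-bit compressed sensing of approximately sparse signals. arXiv:2607.06750, 2026.

H. Finner. A generalization of Hölder's inequality and some probability inequalities. *Ann. Probab.*, 20, 1992.

S. Foucart and H. Rauhut. *A Mathematical Introduction to Compressive Sensing*. Birkhäuser, 2013.

M. Genzel and A. Stollenwerk. A unified approach to uniform signal recovery from nonlinear observations. *Found. Comput. Math.*, 23, 2023.

G. Halász. On Roth's method in the theory of irregularities of point distributions. In *Recent Progress in Analytic Number Theory*, vol. 2, 1981.

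L. Jacques, J. N. Laska, P. T. Boufounos, and R. G. Baraniuk. Robust 1-bit compressive sensing via binary stable embeddings of sparse vectors. *IEEE Trans. Inf. Theory*, 59, 2013.

N. Matsumoto and A. Mazumdar. Binary iterative hard thresholding converges with optimal number of measurements for 1-bit compressed sensing. *J. ACM*, 71, 2024.

S. Oymak and M. Soltanolkotabi. Fast and reliable parameter estimation from nonlinear observations. *SIAM J. Optim.*, 27, 2017.

G. Peccati and M. S. Taqqu. *Wiener Chaos: Moments, Cumulants and Diagrams*. Springer, 2011.

Y. Plan and R. Vershynin. The generalized Lasso with non-linear observations. *IEEE Trans. Inf. Theory*, 62, 2016.

F. Portier and J. Segers. Monte Carlo integration with a growing number of control variates. *J. Appl. Probab.*, 56, 2019.

M. S. Taqqu. Law of the iterated logarithm for sums of non-linear functions of Gaussian variables that exhibit a long range dependence. *Z. Wahrsch. Verw. Gebiete*, 40, 1977.

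A. W. van der Vaart. *Asymptotic Statistics*. Cambridge University Press, 1998.

## A Proof of Theorem 3.1 (Uniform recovery with a designed matrix)

By scaling, take $V=1$. We have $d\ge2$ and $D\le(N+1)^d\le m^{1/8}$. Since $\mathbb E\|\beta\|^2\le Dd^2/m$, the event $\sqrt D\|\beta\|\le1$ has probability at least $0.99$. We work on this event, on which the second-stage density is at most $2$.

Decompose a function on the sphere orthogonally as $F=\mathbb EF+\langle\hat F,H\rangle+F^\perp$. Its second-stage mean is $\mathbb E_\beta F=\mathbb EF+\langle\hat F,\beta\rangle$. The choice of $\beta$ gives the exact identity
$$\sum_{i\le m}\big(F(\zeta_i)-\mathbb EF\big)=\sum_{i\le m_0}F^\perp(\zeta_i)+\sum_{i>m_0}\big(F(\zeta_i)-\mathbb E_\beta F\big).\tag{6}$$
We apply it to $F_{u,q}(\zeta)=f(\zeta^Tu)\,\zeta^Tq$, with $u,q$ in
$$\mathcal U=\{v\in\Phi\Sigma_{2k}:\tfrac12\le\|v\|\le2\}.$$

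### A.1 Approximation and increments

A two-dimensional marginal of $\zeta$ has density $\frac{N-2}{2\pi N}(1-\|s\|^2/N)_+^{(N-4)/2}$. This is at most $e^2$ times the standard Gaussian density.

Let $O_\eta(s)$ be the variation of $f$ on $[s-\eta,s+\eta]$. Then $O_\eta\le1+2\eta$, and by Fubini its integral over any unit interval is at most $2\eta$. Hence, if $Y$ has density at most $Ce^{-cs^2}$,
$$\mathbb E\big[(1+Y^2)O_\eta(Y)\big]\lesssim\eta.\tag{7}$$

We first show that $\|F_{u,q}^\perp\|_2\lesssim d^{-\alpha}$. By the density comparison, it suffices to approximate $F(g)=f(\rho g_1)\langle g,q\rangle$ in two-dimensional Gaussian space, where $\rho\in[1/2,2]$. Let $g'$ be $e^{-1/d}$-correlated with $g$. By the Hermite expansion, the squared distance from $F$ to the polynomials of degree at most $d$ is at most
$$C\,\mathbb E|F(g)-F(g')|^2\lesssim d^{-1}+\mathbb E\big[(1+g_1^2)|f(\rho g_1)-f(\rho g_1')|^2\big].$$
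For Lipschitz $f$ this is $O(d^{-1})$.

In general, write $g_1=Y+\delta Z$ and $g_1'=Y-\delta Z$, with independent Gaussians $Y$ and $Z\sim N(0,1)$, and $\delta\le d^{-1/2}$. The difference of link values is at most $O_{2\delta|Z|}(\rho Y)\le1+4|Z|$. Applying (7) conditionally on $Z$ gives $O(d^{-1/2})$, as required.

Next suppose that $\|u-u'\|,\|q-q'\|\le\eta\le1$, and put $\Delta=|\zeta^T(u-u')|$. Then
$$|f(\zeta^Tu)-f(\zeta^Tu')|\le O_{\sqrt\eta}(\zeta^Tu)+(1+\Delta)\mathbf 1(\Delta>\sqrt\eta).$$
The right side has fourth moment $O(\sqrt\eta)$, so $\|F_{u,q}-F_{u',q'}\|_2\lesssim\eta^{1/8}$. The same bound holds for the residuals $F^\perp$, and for $F$ under the second-stage law.

### A.2 Chaining

We use the following form of Bernstein's inequality (van der Vaart, 1998, Lemma 19.33). Consider at most $e^h$ functions, where $h\ge1$, that are bounded by $B$ and have $L^2$ norm at most $v$. The expected maximum absolute value of their centered sums over $m'$ i.i.d. samples is $O(v\sqrt{m'h}+Bh)$.

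Take nets of $\mathcal U$ at scales $\eta_j=d^{-4}2^{-j}$, stopping at the first $\eta_J\le m^{-10}$. Their log-cardinalities are $O(h+kj)=O(N\log m)$, where $h=k\log(end/k)$. Both $F$ and $F^\perp$ are bounded by $C(N+\sqrt D)\lesssim m^{1/16}$.

For the first sum in (6), chaining bounds the expected maximum over the finest net by a constant times
$$d^{-\alpha}\sqrt{mh}+\sum_{j\le J}d^{-1/2}2^{-j/8}\sqrt{m(h+kj)}+m^{1/4}\lesssim d^{-\alpha}\sqrt{mh}.$$
Conditionally on the first stage, the same argument bounds the second sum by $C(\sqrt{m_1h}+m^{1/4})\lesssim d^{-1/2}\sqrt{mh}$.

If $u_0,q_0$ are the nearest points of the finest net, then
$$|F_{u,q}-F_{u_0,q_0}|\lesssim\sqrt N\,O_{m^{-9}}(\zeta^Tu_0)+m^{-9}.$$
These envelopes form a finite family. They are bounded by $C\sqrt N$, and by (7) they have $L^2$ norm $O(m^{-4})$. The polynomial parts of the two functions therefore differ pointwise by $O(m^{-3})$. One more use of Bernstein's inequality bounds the expected discretization error in (6) by $O(m^{1/4})$.

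### A.3 Putting the bounds together

Apply these estimates to $f$ and to the identity link. By Markov's inequality, with total probability at least $0.9$, both links satisfy
$$\sup_{u,q\in\mathcal U}\Big|\frac1m\sum_iF_{u,q}(\zeta_i)-\mathbb EF_{u,q}\Big|\le\epsilon:=Cd^{-\alpha}\sqrt{h/m}\le\tfrac18.$$
With (3), the identity link gives $\|(I-M)v\|_{(2k)}\le\|v\|/4$ on $\Sigma_{2k}$, and hence (2).

Rotation invariance gives $\mathbb E[f(\zeta^T\Phi x)\zeta]=\lambda_x\Phi x$, and $|\lambda_x|\lesssim1$. So $x'=\lambda_xx/\mu$ satisfies $\|b(x)-Mx'\|_{(2k)}\lesssim\epsilon/\mu$. Lemma 2.1(a) yields
$$\|x_{t+1}-x'\|\le\tfrac12\|x_t-x'\|+C\epsilon/\mu,$$
and iterating proves the theorem. □

## B Two Lemmas on Cumulants

Let $z$ be a standard Gaussian vector, and let $h_d$ be the orthonormal Hermite polynomials. For $\|v\|\le1$ and $d\ge1$, define $h_d[v]=\|v\|^dh_d(v^Tz/\|v\|)$, with $h_d[0]=0$. Then
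$$\mathbb E\,h_d[v]h_{d'}[v']=\mathbf 1(d=d')\langle v,v'\rangle^d.$$
For $g=\sum_d\hat g(d)h_d$, put $g[v]=\sum_d\hat g(d)h_d[v]$. Write $\kappa_s(Y;X)$ for the joint cumulant of $Y$ and $s$ copies of $X$.

**Lemma B.1.** *Let $r\ge1$ be an integer with $L=8r\le\Lambda$. Let $\psi$ have unit norm and only odd Hermite degrees in $[L,2L]$. For $\|v_i\|\le1$, put*
$$X=\sum_ic_i\psi[v_i],\qquad\varphi(u)=\sum_i|c_i||\langle v_i,u\rangle|^r.$$
*Assume that $\sup_{\|u\|\le1}\varphi(u)\le\Lambda^{-2400L}$ and $\sum_i|c_i|\varphi(v_i)\le\Lambda^8$. Then, for $2\le s\le4\Lambda$:*

*(a) $|\kappa_s(g[u];X)|\le\Lambda^{-10s}\varphi(u)$ if $\|u\|\le1$, $\|g\|_2\le1$, and $g$ has only degrees at least $4r$.*

*(b) $|\kappa_s(Y;X)|\le\Lambda^{-10s}\|Y\|_2$ if $Y$ is an odd polynomial in $z$ of degree less than $4r$.*

*(c) The cumulant of $X$ of order $s+1$ is at most $\Lambda^{-3(s+1)}$ in absolute value.*

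*Proof.* Set $\tau=\Lambda^{-96}$ and $\delta=\tau^{24L}$, so that $\varphi\le\delta$ on the unit ball. The diagram formula (Peccati and Taqqu, 2011) states that
$$\kappa(g_0[u_0],\dots,g_s[u_s])=\sum_{(n_{ab})}\ \prod_{a<b}\frac{\langle u_a,u_b\rangle^{n_{ab}}}{n_{ab}!}\prod_a\hat g_a(d_a)\sqrt{d_a!}.\tag{8}$$
The sum is over connected loopless multigraphs on $\{0,\dots,s\}$, with multiplicities $n_{ab}$ and degrees $d_a$. We use it with $g_1=\dots=g_s=\psi$, so all degrees are at most $2Ls$.

Suppose that symmetric weights $y_{ab}\ge0$ have row sums at most $1+s\tau$. Give $n_{ab}$ the measure with masses $y_{ab}^n/n!$. Each variable $n_{ab}$ occurs in exactly two vertex factors. The generalized Hölder inequality of Finner (1992) therefore bounds the integral of their product by the product of their $L^2$ norms. By the multinomial theorem,
$$\sum_{(n_{ab})}\prod_{a<b}\frac{y_{ab}^{n_{ab}}}{n_{ab}!}\prod_a|\hat g_a(d_a)|\sqrt{d_a!}\le\prod_a\Big(\sum_{d\le2Ls}\hat g_a(d)^2(1+s\tau)^d\Big)^{1/2}\le2.\tag{9}$$

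(a) Expand the copies of $X$ and fix indices $i_1,\dots,i_s$. Put $u_0=u$, $u_a=v_{i_a}$ and $\rho_{ab}=|\langle u_a,u_b\rangle|$. Call $0$ the root.

Form an auxiliary graph as follows. Join each vertex $a$ to a vertex $\pi(a)\ne a$ that maximizes $\rho_{ab}$, and also join every pair with $\rho_{ab}>\tau^4$. Choose a spanning forest $\mathcal F$ of this graph, and let $\nu$ be its number of components. Each component has at least two vertices. Call it *large* if it has at least three, and let $B$ be the number of non-root vertices in large components.

For a multigraph contributing to (8), split $\prod\rho_{ab}^{n_{ab}}$ into two equal factors. Since every degree is at least $4r$, the first satisfies
$$\prod_{a<b}\rho_{ab}^{n_{ab}/2}\le\prod_a\rho_{a\pi(a)}^r\le\tau^{-4rB}\prod_{ab\in\mathcal F}\rho_{ab}^r.\tag{10}$$
Indeed, a forest edge not of the form $\{a,\pi(a)\}$ has $\rho_{ab}>\tau^4$ and lies in a large component. There are at most $B$ such edges.

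For the second factor, let $y_{ab}=1$ if $\{a,b\}$ is a component, and $y_{ab}=\tau$ otherwise. Between components we have $\rho_{ab}^{1/2}\le\tau y_{ab}$, and connectedness requires at least $\nu-1$ multigraph edges there. At most $2LB$ multigraph edges lie inside large components. Hence
$$\prod_{a<b}\rho_{ab}^{n_{ab}/2}\le\tau^{\nu-1-2LB}\prod_{a<b}y_{ab}^{n_{ab}}.$$
By (9), the cumulant of this tuple is at most $2\tau^{\nu-1-3LB}\prod_{\mathcal F}\rho_{ab}^r$ in absolute value.

Now fix $\mathcal F$, multiply by $\prod_a|c_{i_a}|$, and sum over all indices by removing leaves one at a time. Each removal costs at most $\delta$, and we stop at the last edge of each component. Assign one factor $\tau$ to each component without the root. A component with $t$ non-root vertices then contributes at most the following.

| Component | Contribution |
|---|---|
| No root, $t=2$ | $\tau\Lambda^8\le\tau^{t/4}$ |
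| No root, $t\ge3$ | $\tau\Lambda^8\delta^{t-2}\tau^{-3Lt}\le\delta^{1/2}\tau^t$ |
| Root, $t=1$ | $\varphi(u)$ |
| Root, $t\ge2$ | $\varphi(u)\delta^{t-1}\tau^{-3Lt}\le\varphi(u)\tau^t$ |

The second row uses $t-2\ge1/2+t/6$. There are at most $(s+2)^s$ forests, so the total is at most $2(s+2)^s\tau^{(s-1)/4}\varphi(u)\le\Lambda^{-10s}\varphi(u)$.

(b) By parity, we may assume that $s$ is odd. First let $Y$ have a single Hermite degree $d<4r$. Write $Y=\sum_j\alpha_jh_d[w_j]$ and $T=\sum_j\alpha_jw_j^{\otimes d}$, so that $\|T\|=\|Y\|_2$. In (8), the product of the root correlations becomes $\langle T,\bigotimes_au_a^{\otimes n_{0a}}\rangle$, which is at most $\|Y\|_2$ in magnitude.

Build the auxiliary graph on $\{1,\dots,s\}$ only. Each vertex has at least $L-d\ge4r$ multigraph edges avoiding the root, so (10) still holds. At least $\nu-d$ of these edges join different components. Taking $y_{0a}=\tau$ costs a factor $\tau^{-d}$. The bound for one tuple becomes
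$$2\|Y\|_2\,\tau^{\nu-2d-3LB}\prod_{\mathcal F}\rho_{ab}^r.$$
Since $s$ is odd, some component is large, and its factor $\delta^{1/2}$ absorbs $\tau^{-2d}$. Summing over indices, forests and degrees gives at most $2\sqrt L(s+2)^s\tau^{s/4}\|Y\|_2$, which proves (b).

(c) Apply (a) to each $\psi[v_i]$ and sum with weights $|c_i|$. The result is at most $\Lambda^{8-10s}\le\Lambda^{-3(s+1)}$. □

**Lemma B.2.** *Let $X$ be symmetric with variance one. Suppose that its cumulant of each order $3\le s\le4\Lambda$ is at most $\Lambda^{-3s}$ in magnitude. For an integer $1\le p\le\Lambda$, put*
$$Q=\frac{X^{2p-1}}{\sqrt p\,\mathbb EX^{2p-2}},\qquad\gamma_p=\frac{2p-1}{\sqrt p}.$$
*Then $\mathbb E|Q|\lesssim1$, $\mathbb EQ^2\lesssim8^p$ and $\mathbb E[XQ]\gtrsim\sqrt p$. For every $Y\in L^2$,*
$$|\mathbb E[YQ]-\gamma_p\mathbb E[YX]|\le3\sum_{s=2}^{2p-1}(2p)^s|\kappa_s(Y;X)|.$$

*Proof.* For even $j\le4p$, group the partitions in the moment–cumulant formula by the number $t$ of elements in blocks of size at least three. This gives
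$$\Big|\frac{\mathbb EX^j}{(j-1)!!}-1\Big|\le\sum_{t=3}^j(jt\Lambda^{-3})^t\le\frac12.$$
The first three claims follow from Cauchy–Schwarz and $(4p-3)!!/((2p-3)!!)^2\lesssim p^24^p$. The last follows from
$$\mathbb E[YX^{2p-1}]=\sum_{s\ge1}\binom{2p-1}{s}\kappa_s(Y;X)\,\mathbb EX^{2p-1-s},$$
because every moment on the right is at most $3\mathbb EX^{2p-2}$. □

## C Proof of Theorem 4.1 (Back-projection error)

Let $\mathcal E(x)$ be the vector inside the norm, and let $\varepsilon$ be the supremum. The map $\mathcal E$ is homogeneous of degree zero. We may assume $\varepsilon\le\sqrt{k\Lambda/m}$.

Let $r_0$ be the smallest even integer at least $8\ell$. Put $r=2r_0+1$ and $L=8r$, so that $L\le168\ell\le\Lambda$. Treating $\ell\le2$ and $\ell>2$ separately gives $m/k\ge\Lambda^{C_0\ell/2}$. Thus
$$\sqrt{k/m}\le\Lambda^{-2400L}.\tag{11}$$
Write $\operatorname{sign}=\sum_{d\text{ odd}}\sigma_dh_d$. The numbers $\sigma_d^2$ are the Taylor coefficients of $\frac2\pi\arcsin$, so $\sigma_d^2\asymp d^{-3/2}$.

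### C.1 Structure forced by accuracy

Fix a set $S$ of $k$ coordinates, and work in $\mathbb R^S$ until Section C.4. Write the nonzero restricted rows as $a_i=w_i\theta_i$, with $w_i>0$ and $\|\theta_i\|=1$. Put $\rho_{ii'}=\langle\theta_i,\theta_{i'}\rangle$ and $W=\sum_iw_i$. Averaging the inequality $|\|Az\|_1-\sqrt{z^TGz}|\le\varepsilon\|z\|$ over $z\sim N(0,I_S)$ gives $W\asymp\sqrt k$.

Let $\xi\sim N(0,G_{SS})$ and $\bar\xi=\xi/\|\xi\|$. Then
$$\frac{G_{SS}z}{\sqrt{z^TGz}}=\sqrt{\pi/2}\ \mathbb E_\xi[\xi\operatorname{sign}(\xi^Tz)].\tag{12}$$
Define $T_j=\sum_iw_i\theta_i^{\otimes j}$ and $T_j^0=\sqrt{\pi/2}\,\mathbb E[\|\xi\|\bar\xi^{\otimes j}]$. Hermite orthogonality gives
$$\sum_{d\text{ odd}}\sigma_d^2\|T_{d+1}-T_{d+1}^0\|^2=\mathbb E\|\mathcal E_S(z)\|^2\le\varepsilon^2.\tag{13}$$

Write $\xi=G_{SS}^{1/2}g$ with $g$ standard Gaussian. Then $\|\xi\|\le\sqrt2\|g\|$, and for each unit $u$ there is a unit $u'$ with $|\langle\bar\xi,u\rangle|\le2|\langle g/\|g\|,u'\rangle|$. The spherical moment bound therefore gives, for even $j$,
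$$\mathbb E\langle\bar\xi,u\rangle^j\le(4j/k)^{j/2},\qquad\|T_j^0\|^2\le\pi k(4j/k)^{j/2}.\tag{14}$$

For even $j\in[r_0,2r_0]$, this yields $\|T_j^0\|^2\lesssim k/m^2$. On the other hand, $\|T_j\|^2\ge\sum_iw_i^2\gtrsim k/m$. Summing in (13) gives $\varepsilon\gtrsim\ell^{-1/4}\sqrt{k/m}$. This proves the theorem when $n<2k$, so assume from now on that $n\ge2k$.

Put $t_j=\sum_iw_i\theta_{ij}^2$. Equations (13) and (14) also imply
$$\sum_{i,i'}w_iw_{i'}\rho_{ii'}^{r_0}\lesssim\frac{\Lambda^{5/2}k}{m},\qquad\sum_iw_i\sum_j\theta_{ij}^4\lesssim\sqrt k\Big(\frac1k+\varepsilon\Big),\qquad\sum_jt_j^2\lesssim1.\tag{15}$$
These follow by considering $\|T_{r_0}\|^2$, $\langle T_4,\sum_je_j^{\otimes4}\rangle$ and $\|T_2\|^2$, respectively.

Let $\Gamma=\Lambda^3\sqrt k/m$. Define the good rows and the good coordinates by
$$I=\Big\{i:\sum_{i'}w_{i'}\rho_{ii'}^{r_0}\le\Gamma,\ \|\theta_i\|_\infty\le\Lambda^{-5}\Big\},\qquad J=\{j:t_j\le\Lambda^4/\sqrt k\}.$$
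By (15) and Markov's inequality, $\sum_{i\in I}w_i\ge W/2$ and $\sum_{j\notin J}t_j\lesssim\sqrt k/\Lambda^4$.

The Gram matrix of the tensors $\sqrt{w_i}\,\theta_i^{\otimes r_0}$, $i\in I$, is similar to a nonnegative matrix with row sums at most $\Gamma$. Its norm is therefore at most $\Gamma$. Testing against $u^{\otimes r_0}$ gives
$$\sum_{i\in I}w_i\langle\theta_i,u\rangle^{2r_0}\le\Gamma\qquad(\|u\|\le1).\tag{16}$$

### C.2 Removing one coordinate

With sums over odd $d\in[L,2L]$, put
$$\sigma^2=\sum\sigma_d^2\asymp\ell^{-1/2},\qquad\psi=\sigma^{-1}\sum\sigma_dh_d,\qquad K(t)=\sigma^{-2}\sum\sigma_d^2t^d.$$
Since $tK(t)\ge0$ and $K(1)=1$,
$$U:=\sum_{i,i'\in I}w_iw_{i'}\rho_{ii'}K(\rho_{ii'})\ge\sum_{i\in I}w_i^2\gtrsim k/m.$$

Let $v_{ij}$ be $\theta_i$ with coordinate $j$ set to zero. Let $u_{ij}=v_{ij}/\|v_{ij}\|$, or zero if $v_{ij}=0$. Both vectors lie within $2|\theta_{ij}|$ of $\theta_i$.

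For $\chi(t)=K(t)$ or $\chi(t)=|t|^r$, we have $|\chi(t)-\chi(t')|\le2L|t-t'|(t^{2r_0}+t'^{2r_0})$ on $[-1,1]$. Use $|\theta_{ij}|\le\Lambda^{-5}$ and (16) to sum first over $i\in I$. This gives
$$\sum_j\sum_{i\in I}\sum_{i'}|a_{ij}a_{i'j}|\,\big|\chi(\langle\theta_i,u_{i'j}\rangle)-\chi(\rho_{ii'})\big|\le8L\Lambda^{-5}\Gamma W\lesssim\frac{k}{\Lambda m}.\tag{17}$$
The same holds with $v_{i'j}$ in place of $u_{i'j}$.

Let $C_j=\sum_{i\in I}\sum_{i'}a_{ij}a_{i'j}K(\rho_{ii'})$. Positivity of $tK(t)$ gives $\sum_jC_j\ge U$. Also $|C_j|\le\Gamma t_j$, by the inequality $2|\theta_{ij}\theta_{i'j}|\le\theta_{ij}^2+\theta_{i'j}^2$, the definition of $I$, and (16). Discarding the coordinates outside $J$ thus loses only $O(k/(\Lambda m))$. Together with (17), we obtain
$$\sum_{j\in J}\sum_{i\in I}\sum_{i'}a_{ij}a_{i'j}K(\langle\theta_i,u_{i'j}\rangle)\ge\tfrac34U.\tag{18}$$
Since $\sum_j|\theta_{ij}\theta_{i'j}|\le1$, inequality (17) also gives
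$$\sum_j\sum_{i\in I}\sum_{i'}|a_{ij}a_{i'j}||\langle\theta_i,u_{i'j}\rangle|^r\lesssim\Gamma W\lesssim\Lambda^3k/m.\tag{19}$$
Finally, by (17) with $v_{i'j}$, the variables $Z_j=\sum_{i\in I}a_{ij}\psi[v_{ij}]$ satisfy $\sum_j\mathbb EZ_j^2\le2U$.

### C.3 Test functions

Let $g_0\sim N(0,1)$ be independent of $z$. For $j\in J$, put
$$\nu_j^2=\mathbb EZ_j^2+U/k,\qquad X_j=\big(Z_j+\sqrt{U/k}\,g_0\big)/\nu_j.$$
Then $\sum_j\nu_j^2\le3U$ and $\nu_j\gtrsim m^{-1/2}$. Each $X_j$ is symmetric, has variance one, and does not depend on $z_j$.

We check the hypotheses of Lemma B.1 for $c_i=a_{ij}/\nu_j$ and $v_i=v_{ij}$, $i\in I$. By (16),
$$\sup_u\varphi(u)\lesssim\sqrt m\,\Lambda^{-5}\Gamma=\Lambda^{-2}\sqrt{k/m},\qquad\sum_i|c_i|\varphi(v_i)\lesssim m\Gamma t_j\le\Lambda^7.$$
By (11), both hypotheses hold. Adding $g_0$ changes none of the cumulants in that lemma. Let $Q_j$ be given by Lemma B.2 with $p=\lceil\log_8(n/k)\rceil$.

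Let $Y_j$ be coordinate $j$ of $\mathcal E$, evaluated at $z$ with $z_j$ set to zero. Let $Y_j^{\rm hi}$ be its part of Hermite degree at least $4r$. The remaining part is a constant plus an odd polynomial, and it is orthogonal to $X_j$. Lemmas B.1(b) and B.2 give
$$|\mathbb E[(Y_j-Y_j^{\rm hi})Q_j]|\le\|Y_j\|_2.\tag{20}$$

Put $g=\sum_{d\ge4r}\sigma_dh_d$. If $\|u\|\le1$ and $u_j=0$, Lemmas B.1(a) and B.2 give
$$\Big|\nu_j\mathbb E\big[g[u]Q_j\big]-\gamma_p\sigma\sum_{i\in I}a_{ij}K(\langle\theta_i,u\rangle)\Big|\le\Lambda^{-10}\sum_{i\in I}|a_{ij}||\langle\theta_i,u\rangle|^r.\tag{21}$$
By (12),
$$Y_j^{\rm hi}=\sum_{i'}a_{i'j}\,g[u_{i'j}]-\sqrt{\pi/2}\ \mathbb E_\xi\big[\xi_j\,g[\tilde\xi]\big],$$
where $\tilde\xi$ is the normalized restriction of $\xi$ to $S\setminus\{j\}$.

Estimate (14), in dimension $k-1$, gives $\mathbb E\langle\theta_i,\tilde\xi\rangle^{2r}\le m^{-8}$. By (21) and Cauchy–Schwarz, the Gaussian term contributes $O(\sqrt p\,kWm^{-4})$ to $\sum_j\nu_j\mathbb E[Y_j^{\rm hi}Q_j]$. For the row terms, use (18), (19) and (21). Since $\sigma\gtrsim\Lambda^{-1/4}$, all error terms are negligible, and
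$$\sum_{j\in J}\nu_j\mathbb E[Y_j^{\rm hi}Q_j]\ge\tfrac12\sqrt p\,\sigma U.$$

Set $q_j=\nu_jQ_j/\sqrt{3U/k}$ for $j\in J$, and $q_j=0$ otherwise. Write $\operatorname{av}$ for the average over $j\in S$. Using (20) and Cauchy–Schwarz, we have shown
$$\operatorname{av}\mathbb E|q_j|\lesssim1,\qquad\operatorname{av}\mathbb Eq_j^2\lesssim8^p,\qquad\operatorname{av}\mathbb E[Y_jq_j]\ge c\sigma\sqrt{p/m}-(\operatorname{av}\mathbb EY_j^2)^{1/2}.\tag{22}$$

### C.4 Putting the bounds together

Average (22) over all sets $S$ of size $k$. Equivalently, choose a uniform set $S_0$ of size $k-1$, and then one of the $n'=n-k+1\ge n/2$ coordinates $j\notin S_0$.

Let $z$ be standard Gaussian on $S_0$. The test $q_j$ built for $S_0\cup\{j\}$ depends only on $z$ and $g_0$, and $Y_j=\mathcal E_j(z)$. All the tests thus concern the same sparse signal. Collect them in a vector $q$ that vanishes on $S_0$.

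Since $\|\mathcal E(z)\|^2\le\lceil n/k\rceil\varepsilon^2$, the average of $\mathbb EY_j^2$ is $O(\varepsilon^2/k)$. By (1), (22) and $8^p\le8n/k$,
$$\sigma\sqrt{\frac pm}\lesssim\frac{\mathbb E\langle\mathcal E(z),q\rangle}{n'}+\frac{\varepsilon}{\sqrt k}\lesssim\frac{\varepsilon}{n'}\Big(\sqrt{n'8^p}+\frac{n'}{\sqrt k}\Big)+\frac{\varepsilon}{\sqrt k}\lesssim\frac{\varepsilon}{\sqrt k}.$$
As $p\asymp\log(en/k)$ and $\sigma\asymp\ell^{-1/4}$, the theorem follows. □

## D Proof of Theorem 4.2(iii) (No gain in $\ell_2$ error for $m\le n/2$)

We combine Lemma B.2 with the classical trace argument for restricted isometry constants (Foucart and Rauhut, 2013, Chapter 6).

Let $s=\lfloor k/8\rfloor$. By (4), all principal submatrices of $M/\kappa$ of order $2s$ lie within $\delta=C\varepsilon$ of the identity in operator norm. We may assume $\delta\le cR\le c$. Let $E$ be the off-diagonal part of $M/\kappa$.

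In each row of $E$, the $s$ largest entries have norm at most $2\delta$. Delete them to obtain $E'$, whose entries are at most $2\delta/\sqrt s$ in magnitude. Since $M$ has rank at most $m\le n/2$,
$$\|E'\|_F^2\ge\frac{(1-\delta)^2n^2}{m}-(1+\delta)^2n-4\delta^2n\ge\frac{n^2}{4m}.$$

Partition the coordinates into $s$ nonempty blocks of size at most $2n/s$. Let $\xi$ have one nonzero entry in each block, with independent uniform positions and independent uniform signs. Put
$$\nu_j^2=\mathbb E(E'\xi)_j^2,\qquad J=\{j:\nu_j^2\ge s/(16m)\},\qquad T=\sum_{j\in J}\nu_j^2.$$
Then $\sum_j\nu_j^2\ge ns/(8m)$, so $T\ge ns/(16m)$.

For $j\in J$, the variable $X_j=(E'\xi)_j/\nu_j$ is a sum of independent symmetric terms bounded by $\eta=C\sqrt{\Lambda/k}$. Its cumulant of order $t\ge3$ is at most $t^{2t}\eta^{t-2}$ in magnitude. For $t\le4\Lambda$ this is at most $\Lambda^{-3t}$.

Apply Lemma B.2 with $p=\lceil\log_8(n/s)\rceil$. Put $q_j=\nu_jQ_j$ for $j\in J$, and $q_j=0$ otherwise. Conditionally on the support of $\xi$, the signs multiplying the deleted entries of row $j$ are independent of $q_j$. Hence $\mathbb E\langle E\xi,q\rangle\gtrsim\sqrt p\,T$.

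On the other hand, $\|E\xi\|_{(s)}\le2\delta\sqrt s$. By (1),
$$\mathbb E\langle E\xi,q\rangle\lesssim\delta\sqrt s\big(\sqrt{8^pT}+\sqrt{nT/s}\big)\lesssim\delta\sqrt{nT}.$$
Therefore $\delta\gtrsim\sqrt{pT/n}\gtrsim R$, and so $\varepsilon\gtrsim R$. □
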